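# Heavy Tails of a Restarted Stochastic Conjugate Gradient Method for Polynomial Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** -- A real function of one variable is approximated by a polynomial of degree less than $M$ with the stochastic conjugate gradient method. Each set of $N$ independent samples is used for $s\le\min(M,N)$ steps, the search direction is reset with each new set, and no step is suppressed by a threshold. The sampling density is bounded, and bounded below on some interval, and the observations contain Gaussian noise. For $M,N\ge2$, the iterates converge in distribution to a limit with a power tail. For almost every polynomial basis, the error has bounded moments of order $p$ if and only if

$$p<\min_{\max(1,s-1)\le m<\min(M,N)}\frac{N-1+(m-s+1)(m-s+2)}{m}.$$

This criterion holds for every basis if $s=1$, if $s=\min(M,N)$, or if $N>(M-1)^2$. Whenever it holds, the mean square error is finite exactly when $s\le N/2$. An example shows that exceptional bases exist.

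## 1. Introduction

This paper studies how many conjugate gradient (CG) steps can safely be taken on one set of random samples.

The question comes from the stochastic conjugate gradient (SCG) method of Jiang and Wilford [1], which was designed for the predistortion of power amplifiers. An unknown function is approximated by a polynomial. The sample points cannot be chosen, and only $N$ of them are available at a time. The method allows anything from one CG step per sample set to a complete solution of the normal equations. Each approximation is put to use at once, so an occasional large error matters even if the typical error is small.

The analysis in [1] assumes exact observations, although noise is named there as a source of error in the experiments. With noise the iterates keep fluctuating. We ask which moments of the error stay finite, and how the answer depends on the sample size, the degree and the number of steps.

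Heavy tails are known to occur in stochastic gradient methods. In [2,3] they arise from products of random matrices that sometimes expand the error. In [4] they are inherited from gradient noise of infinite variance. Neither mechanism is present here. The basis functions are bounded, the noise is Gaussian, and on consistent data CG never increases the Euclidean error of the coefficients.

The closest earlier work concerns the complete least squares fit. Seifert and Gasser [5] observed that local polynomial fits at random points can have infinite variance. The mean square bounds in [6] are proved for a truncated estimator. Mourtada [7] bounds the lower tail of the smallest eigenvalue of a sample covariance matrix. For polynomials, and for $N$ large compared with $M$, his bounds determine the number of finite moments of the complete fit up to a constant factor. These results do not determine what happens when CG is stopped early. The output is then a nonlinear function of the data, known in statistics as the partial least squares estimator [8], and its size is governed by a Ritz value that depends on the noise.

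This paper has two aims. The first is to find the exact tail exponent for every number of steps. It results from a balance of two rare events: the sample points form a cluster, and the data nearly vanish along the leading singular vectors that CG has too few steps to remove. The second is to show that the same exponent holds uniformly along the iteration and in the limit. For one step per set and $M-1\ge\sqrt{N-1}$, the exponent is about $2\sqrt N$, whatever the degree. For a complete solution with $N\ge M$, it is $(N-1)/(M-1)$.

Section 2 states the method and Section 3 the main results. Section 4 discusses the roles of the basis, the density and the noise. Section 5 tabulates the exponent. All proofs are in the Appendix.

## 2. The stochastic conjugate gradient method

Let $\phi=[\phi_0,\dots,\phi_{M-1}]^T$ be a basis of the space $\mathbf V$ of real polynomials of degree less than $M$. Let $g$ be a real function and $\rho$ a probability density on $[0,1]$. Let $\bar u\in\mathbf V$ be the best approximation of $g$ in $L^2(\rho)$. As in [1], the error of $u\in\mathbf V$ is measured by

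$$H(u)=\int_0^1(u-\bar u)^2\rho\,dy .$$

A sample set consists of points $y_i$ and observations $z_i=g(y_i)+\xi_i$, $i=0,\dots,N-1$. Its $N\times M$ matrix is $X=(\phi_j(y_i))$. Vector norms are Euclidean.

**Algorithm SCG($s$)**

```
given x^0
loop for k = 1, 2, ...
    take a new sample set;  b = z - X x^(k-1);  δ = 0
    loop for j = 1, ..., s
        r = X^T (b - X δ);  leave the inner loop if r = 0
        v = r                            if j = 1
        v = r - (Xr·Xv / |Xv|^2) v       if j > 1
        δ = δ + (|r|^2 / |Xv|^2) v
    end loop
    x^k = x^(k-1) + δ;   u^k = x^k·φ
end loop
```

This is Algorithm SCG of [1] in terms of coefficients, with threshold zero, with each sample set kept for $s$ steps, and with a reset at each new set. The choice $s=1$ is the stochastic steepest descent method of [1]. The choice $s=M$ is the schedule of its experiment Sim1.

The inner loop is ordinary CG for $X^TX\delta=X^Tb$. Its output $\delta=\delta(X,b)$ therefore minimizes $\|b-X\delta\|$ over

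$$\mathcal K=\operatorname{span}\{(X^TX)^jX^Tb:\ 0\le j<s\}. \tag{2.1}$$

Put $n=\min(M,N)$. Steps beyond the $n$-th change nothing, so we take $1\le s\le n$.

**Problem 1.** Let $e_k=H(u^k)^{1/2}$. Find all $p>0$ for which $\sup_k\mathbf E(e_k^p)<\infty$.

## 3. The tail analysis

**Assumptions**

1) $M,N\ge2$, the function $g$ is bounded and measurable, and $x^0$ is deterministic.

2) All sample points are independent with density $\rho$. The density is bounded, and it is bounded below by a positive constant on some interval.

3) The $\xi_i$ are independent $\mathcal N(0,\eta^2)$ variables with $\eta>0$, independent of the points.

Positive constants $c,C$ may change from line to line. They may depend on $M,N,\phi,\rho,g,\eta$ and on parameters fixed in a statement, but not on the samples or on $k$. We write $a\asymp b$ for $cb\le a\le Cb$.

For $\nu\ge0$ define

$$\Gamma(\nu)=\min_{\max(1,s-1)\le m\le n-1}\frac{\nu+(m-s+1)(m-s+2)}{m}, \tag{3.1}$$

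where $m$ is an integer, and put

$$\gamma=\Gamma(N-1),\qquad \gamma_-=1+\Gamma(N-n). \tag{3.2}$$

Then $1\le\gamma_-\le\gamma$, because $N-n+m\le N-1$.

The four lemmas concern one outer iteration from a fixed vector $x$. Almost surely the points are distinct and $X^Tb\neq0$. Let $\sigma_0\ge\dots\ge\sigma_{n-1}>0$ be the singular values of $X$. The smallest Ritz value is

$$\theta=\min\{\|Xv\|^2:\ v\in\mathcal K,\ \|v\|=1\}\ge\sigma_{n-1}^2 .$$

**Lemma 1.** For all $x$ and $z$ with $b=z-Xx$ and $X^Tb\ne0$,

$$\|x+\delta\|^2\le\|x\|^2-\frac{\|Xx\|^2}{\sigma_0^2}+\frac{s\|z\|^2}{\theta}. \tag{3.3}$$

**Proof.** See Appendix.

This is a variant of the monotonicity theorem of Hestenes and Stiefel [9] and of Hanke's extension to perturbed data [10]. It shows that a large increase requires either large data or a small Ritz value.

Let $d_1\ge\dots\ge d_{N-1}$ be the gaps between neighboring sample points, sorted by size.

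**Lemma 2.** We have $\sigma_0\asymp1$ and $\sigma_j\ge c\,d_j\sigma_{j-1}$ for $1\le j<n$. If all distances between sample points lie in $[h/(2N),h]$, then $\sigma_j\asymp h^j$ for $0\le j<n$.

**Proof.** See Appendix.

The scaling $h^j$ for a cluster is familiar, see [11]. The first statement lets us compare every other configuration with a cluster.

The exponent will be exact in each of the following cases:

(a) $s=1$;

(b) $s=n$;

(c) $N>(M-1)^2$;

(d) the matrix of monomial coefficients of $\phi$ lies outside a certain Lebesgue null set, which depends only on $M$, $N$ and $\rho$.

**Lemma 3.** Let $0<q<\gamma_-$, or let $0<q<\gamma$ in one of the cases (a)–(d). For every $L>0$ there is $C$ such that

$$\Pr(\theta\le\varepsilon^2)\le C\varepsilon^q\qquad\text{whenever }\varepsilon>0\text{ and }\|x\|\le L/\varepsilon . \tag{3.4}$$

**Proof.** See Appendix.

The range of $x$ in (3.4) grows as $\varepsilon$ decreases. This is what makes it possible to iterate the estimate.

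**Lemma 4.** For every basis and every $R>0$ there is $c$ such that $\Pr(\|\delta\|>t)\ge ct^{-\gamma}$ for $\|x\|\le R$ and $t\ge1$.

**Proof.** See Appendix.

The event used in Lemma 4 explains (3.1). The points form a cluster of width $h$ with probability of order $h^{N-1}$. CG can spend $s-1$ steps on the $s-1$ largest singular values. Its last step reaches $\sigma_m\asymp h^m$ if the components of $b$ with indices $s-1\le j<m$ are at most $h^{2(m-j)}$. This has probability of order $h^{(m-s+1)(m-s+2)}$, and the resulting step has length at least $ch^{-m}$. Lemma 3 says that in cases (a)–(d) no other event gives a smaller exponent.

**Theorem 1.** Under Assumptions 1–3, the following hold.

1) For every basis, the law of $u^k$ converges in total variation, at a geometric rate, to a law that does not depend on $x^0$. Let $e_\infty$ denote the error under this law.

2) For every basis, $\Pr(e_k>t)\ge ct^{-\gamma}$ for all $t\ge1$ and $1\le k\le\infty$. In particular, $\mathbf E(e_k^p)=\infty$ for $p\ge\gamma$.

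3) For every basis, $\sup_{k\le\infty}\mathbf E(e_k^p)<\infty$ for $0<p<\gamma_-$.

4) In each of the cases (a)–(d), for $p>0$,

$$\sup_{k\le\infty}\mathbf E(e_k^p)<\infty\quad\Longleftrightarrow\quad p<\gamma, \tag{3.5}$$

and almost surely

$$\limsup_{k\to\infty}\frac{\ln e_k}{\ln k}=\frac1\gamma . \tag{3.6}$$

**Proof.** See Appendix.

The case $p=2$ gives a rule in which the degree does not appear.

**Corollary 1.** Let Assumptions 1–3 hold and $1\le s\le n$. If $N<2s$, then $\mathbf E(H(u^k))=\infty$ for every basis and every $k\ge1$. If $N\ge2s$, then $\sup_k\mathbf E(H(u^k))<\infty$ in cases (a)–(d), and so for almost every basis. If $N\ge M+s$, this supremum is finite for every basis.

**Proof.** See Appendix.

The two extreme schedules are covered for every basis. For $s=1$ and $M-1\ge\sqrt{N-1}$, the arithmetic-geometric mean inequality and the choice $m=\lceil\sqrt{N-1}\rceil$ give

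$$2\sqrt{N-1}+1\le\gamma<2\sqrt{N-1}+2 .$$

For $s=n$ we have $\gamma=(N-1)/(n-1)$.

## 4. Implementation considerations

### 4.1 The choice of basis

One CG step can remove several singular values if they nearly coincide. For special bases this happens often enough to change the exponent.

**Proposition 1.** Let Assumptions 1–3 hold with $s=2$, $N\ge3$ and $M=(N-1)\ell$ for an integer $\ell\ge2$. There is a basis for which

$$\Pr(e_k>t)\ge c\,t^{-1-2(N-1)/\ell},\qquad t\ge1,\quad 1\le k\le\infty .$$

**Proof.** See Appendix.

For $N=4$ and $M=18$ this basis gives an infinite mean square error, although $\gamma=5/2$. Thus the null set in (d) cannot be dropped. As $\ell\to\infty$, the exponent in Proposition 1 tends to $\gamma_-=1$.

### 4.2 Densities that are singular at an endpoint

The arcsine density is a standard choice for making polynomial least squares well conditioned with high probability [6]. Its effect on the far tail is the opposite.

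**Theorem 2.** Keep Assumptions 1 and 3 and the independence of the points. Let $0<a\le1$, let $\rho(y)\le C[y(1-y)]^{a-1}$, and let $\rho(y)\ge cy^{a-1}$ near $0$. Put $\nu=\min(N-1,aN)$ and replace $\gamma$ by $\Gamma(\nu)$. Then parts 1 and 2 of Theorem 1 hold for every basis, and part 4 holds in cases (a), (b) and (d).

**Proof.** See Appendix.

For example, let $s=M\le N$. With the uniform density the mean square error is finite exactly when $N\ge2M$. With the arcsine density it is finite exactly when $N\ge4M-3$.

### 4.3 Two cases without a power tail

**Proposition 2.** All moments of $e_k$ are bounded in $k$ if Assumptions 1–3 are modified in either of these ways: $N=1$; or $\eta=0$ and $g\in C^{M-1}[0,1]$.

**Proof.** See Appendix.

The second case includes the experiment with $\sin(2\pi y)$ in [1], if it is run with the resets used here. The first case shows that more samples do not always give lighter tails. With $s=1$ and noise, every moment is finite for $N=1$, while the third moment is infinite for $N=2$.

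## 5. Numerical values

Table 1 evaluates $\gamma$ from (3.2) for $M=10$, the dimension used in the first experiment of [1].

| $N$ | $s=1$ | $s=2$ | $s=3$ | $s=5$ | $s=10$ |
|---|---|---|---|---|---|
| 2 | 3 | 1 | | | |
| 5 | 5 | 3 | 2 | 1 | |
| 10 | 7 | 5 | 3.67 | 2.2 | 1 |
| 20 | 9.75 | 7.75 | 6.2 | 4.17 | 2.11 |
| 50 | 15 | 13 | 11.29 | 8.63 | 5.44 |
| 100 | 21 | 19 | 17.22 | 14.33 | 11 |

Table 1. The exponent $\gamma$ for $M=10$.

The column $s=1$, the entries with $s=n$ and the last row are exact for every basis. The others are exact for almost every basis and are upper bounds for all. One step on 10 samples has more finite moments than a complete solution on 50.

## 6. Conclusions

For real polynomials in one variable and Gaussian noise, we have determined which moments of the error of Algorithm SCG($s$) are finite. The answer is exact for almost every basis, and for every basis in cases (a)–(c). In these cases the mean square error is finite precisely when there are at least two samples for each CG step. The analysis does not cover a search direction carried from one sample set to the next, a positive threshold, complex data, or several variables.

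**Appendix**

To prove Theorems 1 and 2 together, we isolate what is needed from $\rho$. Let $W=d_1\cdots d_{N-1}$. Besides a positive lower bound on an interval, we use only the following two properties, where $\nu>0$ and $\kappa=\nu/(N-1)$:

$$\mathbf E(W^{-t\kappa})<\infty\quad\text{for }0<t<1, \tag{A.1}$$

$$\Pr\big(h/(2N)\le|y_i-y_j|\le h\text{ for all }i\ne j\big)\ge ch^{\nu}\quad\text{for small }h. \tag{A.2}$$

Under Assumption 2 they hold with $\nu=N-1$ and $\kappa=1$. Indeed, the gaps have a bounded joint density, which gives (A.1). For (A.2), take $y_0$ well inside an interval where $\rho\ge c$, and $y_i-y_0\in[ih/N,(i+\tfrac12)h/N]$ for $i\ge1$. In what follows,

$$\gamma=\Gamma(\nu),\qquad\gamma_-=\kappa+\Gamma(\kappa(N-n)),$$

which agrees with (3.2) when $\kappa=1$.

Write $\lambda_i=\sigma_i^2$, and let $\beta_0,\dots,\beta_{n-1}$ be the components of $b=z-Xx$ along the left singular vectors. Given the points, these are independent Gaussian variables of variance $\eta^2$, and

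$$|\mathbf E(\beta_i\mid y)|\le C+\sigma_i\|x\| . \tag{A.3}$$

**Proof of Lemma 1.**

Let $s'=\dim\mathcal K\le s$. Let $w_j$ be the value of $b-X\delta$ after $j$ steps, $0\le j\le s'$. By the minimizing property, $w_j$ is orthogonal to $w_i-w_j$ for $i\le j$, so $w_i\cdot w_j=\|w_j\|^2$.

The step lengths and the conjugation coefficients of CG are positive. Hence

$$\delta=\sum_{j<s'}c_jX^Tw_j,\qquad c_j>0,$$

and $c_0$ is at least the first step length, which is at least $\sigma_0^{-2}$. The residual polynomials satisfy $P_j(0)=1$ and $P_{s'}(\lambda)=1-\lambda\sum_jc_jP_j(\lambda)$. The roots of $P_{s'}$ are the Ritz values $\theta=\theta_1\le\dots\le\theta_{s'}$. Differentiating at $0$ gives $\sum_jc_j=\sum_j1/\theta_j\le s/\theta$.

Since $Xx=z-w_0$ and $X\delta=w_0-w_{s'}$,

$$\begin{aligned}\|x+\delta\|^2-\|x\|^2&=\sum_jc_j\,w_j\cdot(2z-w_0-w_{s'})\\&=\sum_jc_j\big(\|z\|^2-\|z-w_j\|^2-\|w_{s'}\|^2\big).\end{aligned}$$

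Among the negative terms, keep only $-c_0\|z-w_0\|^2=-c_0\|Xx\|^2$. This proves (3.3).

**Proof of Lemma 2.**

We use the relation between Leja ordering and Gaussian elimination [12]. Relabel the points so that $y_j$ maximizes $|\omega_j|$ over the sample, where $\omega_j(y)=\prod_{i<j}(y-y_i)$. Put $\pi_j=|\omega_j(y_j)|$. These numbers are nonincreasing, and $\pi_0=1$. For $N\le j<M$, put $\omega_j=y^{j-N}\omega_N$, which vanishes on the sample.

Each $\omega_j$ is monic of degree $j$ with roots in $[0,1]$. So the change of basis from $\phi$ to $(\omega_j)$ and its inverse are uniformly bounded. The nonzero columns of $(\omega_j(y_i))$ form the matrix $\Lambda\operatorname{diag}(\pi_0,\dots,\pi_{n-1})$. Here $\Lambda$ is lower trapezoidal, with diagonal entries $\pm1$ and all entries of modulus at most 1. Its leading square blocks have uniformly bounded inverses. Hence $\sigma_j\asymp\pi_j$, which gives $\sigma_0\asymp1$ and the statement on clusters.

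Fix $1\le j<n$, and let $l_i$ be the Lagrange polynomials for the nodes $y_0,\dots,y_{j-1}$. The leading coefficient of $l_i$ is its coefficient of $\omega_{j-1}$. It equals an entry of the inverse of the leading $j\times j$ block of $\Lambda$, divided by $\pi_{j-1}$. Thus

$$|l_i(y)|\le\frac{C|\omega_j(y)|}{\pi_{j-1}|y-y_i|}.$$

The $j$ largest gaps divide the sample into $j+1$ groups, and one group contains none of the $j$ nodes. For a point $y$ of that group,

$$1=\sum_il_i(y)\le\frac{C\pi_j}{\pi_{j-1}d_j}.$$

This gives $\sigma_j\ge cd_j\sigma_{j-1}$.

**Proof of Lemma 3.**

In Steps 1–3 the points are fixed. We may assume $\sigma_{n-1}\le\varepsilon$, since otherwise $\theta>\varepsilon^2$. Put

$$\tau_i=\min(1,\varepsilon^2/\lambda_i),\qquad F(h)=\prod_{j=s-1}^{n-1}\min(1,\varepsilon^2/h^{2j}).$$

*Step 1. A necessary condition.* Suppose $\theta\le\varepsilon^2$. A Ritz vector for $\theta$ is $Q(X^TX)X^Tb$, where $Q(\lambda)=\prod_{j=2}^{s'}(1-\lambda/\theta_j)$. Its Rayleigh quotient equals $\theta$, so

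$$\sum_i\beta_i^2\lambda_i(\lambda_i-\theta)Q(\lambda_i)^2=0 .$$

On $[0,\theta]$ we have $0\le Q\le1$. The negative terms therefore have total size at most $\varepsilon^4B^2/4$, where $B^2=\sum_{\lambda_i\le\varepsilon^2}\beta_i^2$. Let $I=\{i:\lambda_i\ge2\varepsilon^2\}$. For $i\in I$ we have $\lambda_i-\theta\ge\lambda_i/2$, and hence

$$|\beta_i|\,|Q(\lambda_i)|\le B\tau_i,\qquad i\in I. \tag{A.4}$$

By (A.3) and $\|x\|\le L/\varepsilon$, every moment of $B$ is bounded by a constant. Also $B$ is independent of $(\beta_i)_{i\in I}$, and $\tau_i\ge1/2$ outside $I$. Thus, for any set $J$ and positive numbers $a_i$ determined by the points,

$$\Pr\big(a_i|\beta_i|\le B\tau_i\text{ for all }i\in I\setminus J\ \big|\ y\big)\le C\prod_{i\notin J}\tau_i\prod_{i\in I\setminus J}a_i^{-1}. \tag{A.5}$$

The polynomial $Q$ depends on the noise. The next two steps replace it by finitely many choices of $J$ and $a_i$. We use the metric $D(\lambda,\mu)=\min(1,|\ln(\lambda/\mu)|)$, for which $|1-\lambda/\mu|\ge D(\lambda,\mu)/2$.

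*Step 2. A bound involving the spectral gaps.* For each root $\theta_j$ of $Q$ in turn, select an index $i_j$, not selected before, that minimizes $D(\lambda_{i_j},\theta_j)$. Let $J$ be the set of selected indices, so $|J|\le s-1$. For $i\notin J$, the triangle inequality gives $D(\lambda_i,\lambda_{i_j})\le2D(\lambda_i,\theta_j)$. Hence

$$|Q(\lambda_i)|\ge4^{-s}\prod_{j\in J}D(\lambda_i,\lambda_j).$$

Let $\Delta=\prod_{i<j}D(\lambda_i,\lambda_j)$. Sum (A.5) over all $J$ with $|J|\le s-1$. Since $\tau_i$ is nondecreasing, the sum is at most $C\Delta^{-1}\prod_{i\ge s-1}\tau_i$.

Let $\bar h=W^{1/(N-1)}$ be the geometric mean of the gaps. Lemma 2 gives $\sigma_j\ge cd_1\cdots d_j\ge c\bar h^j$. Therefore

$$\Pr(\theta\le\varepsilon^2\mid y)\le C\Delta^{-1}F(\bar h),\qquad\bar h^{\,n-1}\le C\varepsilon. \tag{A.6}$$

If $s=1$, then $J$ is empty and the factor $\Delta^{-1}$ is absent.

*Step 3. A bound for every basis.* Now let $J$ consist of the $i$ with $D(\lambda_i,\theta_j)<1$ for some root $\theta_j$ of $Q$. Outside $J$ we have $|Q(\lambda_i)|\ge2^{-s}$. The set $J$ is a disjoint union of at most $s-1$ intervals of indices, on each of which $\sigma_i$ varies by a factor of at most $e$. The family of sets with this property is determined by the points.

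For a set $J$ of this family, divide $\{0,\dots,n-1\}$ into blocks: the intervals forming $J$, and the single indices outside $J$. Number the blocks $0,\dots,j_*$ in order. Let $d=d_{n-1}$ and $f_j=\min(1,\varepsilon^2/d^{2j})$.

By Lemma 2, every $i$ in block $j$ has $\sigma_i\ge cd^j$, so $\tau_i\le Cf_j$. The last block contains $n-1$, so $d^{j_*}\le C\varepsilon$, and $f_j\ge c$ for $j\ge j_*$. It follows that $\prod_{i\notin J}\tau_i$ is at most a constant times the product of all but at most $s-1$ of $f_0,\dots,f_{n-1}$. Since $f_j$ is nondecreasing, this is at most $CF(d)$. Summing (A.5) over the family gives the first of the bounds

$$\Pr(\theta\le\varepsilon^2\mid y)\le CF(d),\qquad d^{n-1}\le C\varepsilon,\qquad W\le C\varepsilon d^{N-n}. \tag{A.7}$$

The other two follow from $d_1\cdots d_{n-1}\le C\sigma_{n-1}$.

*Step 4. Integration over the points.* We claim that for $\mu\ge0$ and $0<h\le1$,

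$$h^{n-1}\le C_1\varepsilon\quad\text{implies}\quad h^\mu F(h)\le C\varepsilon^{\Gamma(\mu)}. \tag{A.8}$$

The function $F$ increases with $\varepsilon$, and the left side is at most 1. So it suffices to treat $h^{n-1}\le\varepsilon<1$. Write $h=\varepsilon^w$ with $w\ge1/(n-1)$. Then $h^\mu F(h)$ is $\varepsilon$ raised to the power

$$\mu w+2\sum_{j=s-1}^{n-1}\max(0,1-jw).$$

This function is piecewise linear, and it is nondecreasing after its last corner. Its minimum is attained at some $w=1/m$ with $\max(1,s-1)\le m\le n-1$. The value there is $[\mu+(m-s+1)(m-s+2)]/m$, which proves (A.8).

Applying (A.8) in (A.6) and (A.7) gives $F(\bar h)\le C\varepsilon^\gamma W^{-\kappa}$ and $F(d)\le C\varepsilon^{\gamma_-}W^{-\kappa}$. For $0<t<1$ we have $F\le F^t$. Hence

$$\Pr(\theta\le\varepsilon^2)\le C\varepsilon^{t\gamma}\,\mathbf E(W^{-t\kappa}\Delta^{-1}),\qquad\Pr(\theta\le\varepsilon^2)\le C\varepsilon^{t\gamma_-}\,\mathbf E(W^{-t\kappa}). \tag{A.9}$$

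By (A.1), the second bound proves (3.4) for $q<\gamma_-$. The first, without $\Delta^{-1}$, proves case (a).

In case (b), $\gamma_-=\gamma=\nu/(n-1)$.

In case (c), which is claimed only for $\kappa=1$, we have $n=M$ and $N-M\ge(M-1)(M-2)$. Up to an additive constant, the expression minimized in $\gamma_-$ is

$$m+\frac{N-M+(s-1)(s-2)}{m}.$$

It is nonincreasing on the positive integers $m\le M-1$. At $m=M-1$ the expressions for $\gamma_-$ and $\gamma$ agree. Thus $\gamma_-\ge\gamma$, and the two are equal.

*Step 5. Almost every basis.* Write $X=X_0G$, where $X_0$ belongs to the monomial basis. Then $\Delta$ depends on $G$ only through $S=GG^T$. We show that for each $A>1$,

$$\int_{A^{-1}\preceq S\preceq A}\Delta^{-1}\,dS\le C_A\quad\text{uniformly in the points.} \tag{A.10}$$

Let $X_0=U\Sigma V^T$, with $\Sigma$ invertible of order $n$. The $\lambda_i$ are the eigenvalues of $T=\Sigma S_1\Sigma$, where $S_1=V^TSV$. After an orthogonal change of coordinates, $S_1$ is a corner of $S$, and the other entries of $S$ range over a bounded set. The map $S_1\mapsto T$ is linear. It is therefore enough to show that

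$$\int_{\mathcal T_A}\Delta^{-1}\,dT\le C\operatorname{vol}(\mathcal T_{2A}),\qquad\mathcal T_A=\{T:\ A^{-1}\Sigma^2\preceq T\preceq A\Sigma^2\}, \tag{A.11}$$

with $C$ depending only on $n$, since the Jacobian cancels from the two sides.

In the coordinates $T=O\operatorname{diag}(\lambda)O^T$, with unordered $\lambda$, Lebesgue measure is a constant multiple of $|\mathcal V(\lambda)|\,d\lambda\,dO$. Here $\mathcal V(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$ and $dO$ is Haar measure. We have

$$\frac{|\mathcal V(\lambda)|}{\Delta}\le\prod_{i<j}\max(\lambda_i,\lambda_j)\le C\int_{[1,2]^n}|\mathcal V(t_0\lambda_0,\dots,t_{n-1}\lambda_{n-1})|\,dt .$$

For the second inequality, note that the middle product is the modulus of one coefficient of the polynomial in $t$ on the right. All norms on polynomials of bounded degree are equivalent.

Replacing each $\lambda_i$ by $t_i\lambda_i$ maps $\mathcal T_A$ into $\mathcal T_{2A}$. Integrating the last display and making this substitution proves (A.11), and hence (A.10).

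By (A.1), (A.10) and Fubini's theorem, $\mathbf E(W^{-t\kappa}\Delta^{-1})$ is finite for almost every positive definite $S$, simultaneously for a sequence $t\uparrow1$. The map $G\mapsto GG^T$ is a submersion on invertible matrices, so the same is true for almost every $G$. The first bound in (A.9) now proves case (d).

**Proof of Lemma 4.**

We start with a deterministic observation. Suppose that all $|\beta_i|\le1$, and that a polynomial $P$ of degree at most $s$ with $P(0)=1$ satisfies

$$\sum_i\beta_i^2P(\lambda_i)^2\le\sum_{i\ge m}\beta_i^2-c_1 \tag{A.12}$$

for some $m$ and some $c_1>0$. Let $\delta_i$ be the components of $\delta$ along the right singular vectors. By the minimizing property, the left side of (A.12) is at least

$$\sum_i(\beta_i-\sigma_i\delta_i)^2\ge\sum_{i\ge m}\beta_i^2-2\sqrt n\,\sigma_m\|\delta\| .$$

Thus (A.12) implies $\|\delta\|\ge c_1/(2\sqrt n\,\sigma_m)$.

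Let $m$ attain the minimum defining $\gamma$. Take the points as in (A.2), so that $\sigma_j\asymp h^j$. Require

$$|\beta_i|\le1\ \text{ for all }i,\qquad|\beta_m|\ge\tfrac12,\qquad|\beta_j|\le h^{2(m-j)}\ \text{ for }s-1\le j<m.$$

By (A.2) and (A.3), this event has probability at least $ch^{\nu+(m-s+1)(m-s+2)}=ch^{m\gamma}$.

Following the usual treatment of outlying eigenvalues [13], take

$$P(\lambda)=\Big(1-\frac{\alpha\lambda}{\lambda_m}\Big)\prod_{j=0}^{s-2}\Big(1-\frac{\lambda}{\lambda_j}\Big),$$

where $\alpha\in(0,1)$ is a constant. This polynomial vanishes at $\lambda_0,\dots,\lambda_{s-2}$. At the other $\lambda_i$, the product over $j$ lies in $[0,1]$. For $s-1\le i<m$ and small $h$ we have $\alpha\lambda_i\ge\lambda_m$, so

$$|\beta_iP(\lambda_i)|\le\alpha|\beta_i|\lambda_i/\lambda_m\le C\alpha .$$

Also $|P(\lambda_m)|\le1-\alpha$, and $|P(\lambda_i)|\le1$ for $i>m$. Hence (A.12) holds with $c_1=\alpha/4-C\alpha^2$, which is positive for a small fixed $\alpha$.

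We obtain $\Pr(\|\delta\|\ge ch^{-m})\ge ch^{m\gamma}$ for all small $h$, which proves the lemma.

**Proof of Theorem 1.**

Let $\bar x$ be the coefficient vector of $\bar u$. Since $e_k\asymp\|x^k-\bar x\|$, it suffices to study the Markov chain $x^k$.

*Drift.* Let $0<p<p'<q$, with $q$ as in Lemma 3, and let $R=\|x\|>0$. By Lemma 1,

$$\frac{\|x+\delta\|}{R}\le Y+Z,\qquad Y=\Big(1-\frac{\|Xx\|^2}{\sigma_0^2R^2}\Big)^{1/2},\qquad Z=\frac{\sqrt s\,\|z\|}{R\sqrt\theta}. \tag{A.13}$$

We have $\sigma_0\le C$ and $\mathbf E\|Xx\|^2\ge cR^2$. As $0\le Y\le1$, it follows that $\mathbf E(Y^p)\le1-c$ uniformly in $x$.

For $t\ge1/L$, Lemma 3 applies with $\varepsilon=1/(tR)$. Hence

$$\mathbf E\big((R\sqrt\theta)^{-p'}\big)\le L^{-p'}+C_LR^{-q}\int_{1/L}^\infty t^{p'-1-q}\,dt .$$

Letting first $R$ and then $L$ tend to infinity shows that the left side tends to zero as $\|x\|\to\infty$. All moments of $\|z\|$ are finite, so Hölder's inequality gives $\mathbf E(Z^p)\to0$. Thus $\mathbf E((Y+Z)^p)\le1-c$ for large $R$.

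For $x$ in a bounded set, Lemmas 1 and 3 and Hölder's inequality bound $\mathbf E\|x+\delta\|^p$ by a constant. Therefore, for all $x$,

$$\mathbf E\|x+\delta\|^p\le(1-c)\|x\|^p+C, \tag{A.14}$$

and so $\sup_k\mathbf E\|x^k\|^p<\infty$.

*Minorization.* Choose a small box of well separated sample points on which $\rho\ge c$. Let $\mu$ be the law of $\delta(X,b)$ when the points are uniform on this box and $b$ is independent and uniform on the unit ball. The measure $\mu$ is symmetric, and it has compact support because $\|\delta\|\le\|b\|/\sigma_{n-1}$.

The Gaussian density is bounded below on bounded sets. Hence, for every $R$ and $k$, the $k$-step transition law from any $\|x\|\le R$ dominates $c_{R,k}\,\mu^{*k}(\cdot-x)$.

The measure $\mu$ is not carried by any hyperplane $v^\perp$. To see this, scale $v\neq0$ so that $\|Xv\|<1$ on the box, and note that $Xv\ne0$ almost everywhere. Lemma 1 with $x=-v$ and $z=b-Xv$ gives $\|\delta-v\|<\|v\|$ for $b$ near $Xv$. For these $b$ we have $v\cdot\delta>0$.

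Consequently, $M$ independent draws from $\mu$ are linearly independent with positive probability. Now $\delta(X,b)=\|b\|\,\delta(X,b/\|b\|)$, and $\|b\|$ has a density and is independent of the second factor. So $\mu^{*M}$ dominates $f(x)\,dx$ for some bounded integrable $f\ge0$ of positive integral.

By symmetry, $\mu^{*2M}$ dominates the convolution of $f$ with its reflection, which is continuous and positive at $0$. For any ball, it follows that each sufficiently high convolution power of $\mu$ dominates a positive multiple of Lebesgue measure on that ball. The chain is therefore irreducible and aperiodic, and bounded sets are small.

*Conclusion.* We use the following standard result [14, Theorems 15.0.1 and 17.0.1]. Suppose a chain is irreducible and aperiodic, and a finite function $\Phi\ge1$ with small sublevel sets satisfies $\mathbf E(\Phi(x^1)\mid x^0=x)\le(1-c)\Phi(x)+C$. Then the chain has a unique invariant law. From every starting point it converges to this law geometrically in total variation and obeys the strong law of large numbers.

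By (A.14), this applies for every basis with $\Phi=1+\|x\|^p$ and $0<p<\gamma_-$. This proves part 1. The moment bounds pass to the limit law by truncation, which proves part 3 and the sufficiency in (3.5).

By part 3, there is $R$ with $\Pr(\|x^k\|\le R)\ge1/2$ for all $k$ and under the invariant law. Lemma 4 then gives part 2, and with it the necessity in (3.5).

Finally, assume one of (a)–(d), and let $w>1/\gamma$. The moment bounds show that $\sum_k\Pr(\|x^k\|>k^w)<\infty$, which gives the upper bound in (3.6). For the lower bound, Lemma 4 gives

$$\sum_k\Pr\big(\|x^{k+1}\|>k^{1/\gamma}\ \big|\ x^0,\dots,x^k\big)\ge c\sum_{k:\ \|x^k\|\le R}\frac1k .$$

By the strong law, the indices on the right have positive density, so the sum diverges almost surely. Lévy's conditional Borel–Cantelli lemma completes the proof.

**Proof of Corollary 1.**

Put $j=m-s+1$. The inequality $\gamma>2$ means that $N+1-2s+j(j-1)>0$ for all admissible $j$. The smallest admissible $j$ is 0 or 1, so this is equivalent to $N\ge2s$. Similarly, $\gamma_->2$ means that $N-n+j^2>s-1$ for all admissible $j$, which holds if $N\ge M+s$. Now apply Theorem 1.

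**Proof of Proposition 1.**

Choose distinct $a_1,\dots,a_{N-1}$ inside an interval where $\rho\ge c$. Split $\mathbb R^M$ into $N-1$ orthogonal copies of $\mathbb R^\ell$. In the $i$-th copy, let $\psi_i(t)$ be the vector $(1,t,\dots,t^{\ell-1})$ divided by its norm. By Hermite interpolation, there is a vector polynomial $\phi$ of degree less than $M$ with

$$\phi(a_1+t)=2^{-1/2}\psi_1(t)+O(t^\ell),\qquad\phi(a_i+t)=\psi_i(t)+O(t^\ell)\quad(i\ge2).$$

The prescribed derivatives span $\mathbb R^M$, so the components of $\phi$ form a basis.

Consider the event

$$\varepsilon\le y_1-y_0\le2\varepsilon,\qquad\Big|\frac{y_0+y_1}2-a_1\Big|\le\varepsilon^{2/\ell},\qquad|y_i-a_i|\le\varepsilon^{2/\ell}\quad(i\ge2).$$

For small $\varepsilon$ it has probability at least $c\varepsilon^{1+2(N-1)/\ell}$.

Replace the first two rows of $X$ by their sum and difference, divided by $\sqrt2$. The difference row is $O(\varepsilon)$, and the other $N-1$ rows are within $O(\varepsilon^2)$ of an orthonormal system. Hence $\lambda_i=1+O(\varepsilon^2)$ for $i\le N-2$, and $\lambda_{N-1}\le C\varepsilon^2$. Lemma 2 gives $\lambda_{N-1}\ge c\varepsilon^2$.

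Let $P(\lambda)=(1-\lambda)(1-\alpha\lambda/\lambda_{N-1})$. For fixed $\alpha\in(0,1)$ and small $\varepsilon$, we have $|P(\lambda_i)|\le C\alpha$ for $i\le N-2$, and $|P(\lambda_{N-1})|\le1-\alpha$.

For bounded $x$, the conditions $\max_i|\beta_i|\le1$ and $|\beta_{N-1}|\ge1/2$ have conditional probability at least $c$. Under them, (A.12) holds with $m=N-1$ if $\alpha$ is small, and so $\|\delta\|\ge c/\varepsilon$. The conclusion follows as in part 2 of Theorem 1.

**Proof of Theorem 2.**

Only (A.1) and (A.2) need to be checked. An interior cluster has probability at least $ch^{N-1}$, as before. The event that $y_i\in[ih/N,(i+\tfrac12)h/N]$ for all $i$ has probability at least $ch^{aN}$. This gives (A.2).

For (A.1), let $w=t\kappa$, so that $w<1$ and $(N-1)w<aN$. The numbers $m_j=ja-(j-1)w$ are positive for $j=1$ and $j=N$, hence for all $j$ in between.

Sort the points, and suppose exactly $j$ of them lie in $[0,1/2]$. Integrate out the first $j-1$ of these from left to right. Each integration is a convergent beta integral, and the result is at most $Cy^{m_j-1}$, where $y$ is the $j$-th point. Treat the points in $[1/2,1]$ in the same way from right to left. For $0<j<N$, what remains is bounded by

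$$C\int_0^{1/2}\!\!\int_{1/2}^1y^{m_j-1}(1-y')^{m_{N-j}-1}(y'-y)^{-w}\,dy'\,dy<\infty .$$

For $j=0$ or $j=N$, what remains is bounded by $C\int_0^{1/2}y^{m_N-1}dy<\infty$.

**Proof of Proposition 2.**

If $N=1$, then $\theta=\|\phi(y_0)\|^2\ge c$, so $Z\le C\|z\|/R$ in (A.13).

Now let $\eta=0$ and $g\in C^{M-1}[0,1]$. By Newton's formula, the interpolants of $g$ of least degree at any $M$ or fewer points have uniformly bounded coefficients. For $N>M$, Cramer's rule and the Cauchy–Binet formula express the least squares solution as a convex combination of such interpolants. So every sample set has a least squares solution $x_*$ with $\|x_*\|\le C$.

The step $\delta$ depends on $b$ only through $X^Tb=X^TX(x_*-x)$. Apply Lemma 1 with $x-x_*$ in place of $x$ and with $z=0$; if $X^Tb=0$, the resulting inequality is trivial. The expression $(\|v\|^2-\|Xv\|^2/\sigma_0^2)^{1/2}$ is a seminorm bounded by $\|v\|$. Therefore $\|x+\delta\|/R\le Y+2\|x_*\|/R$.

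In both cases, the argument leading to (A.14) works for every $p>0$.
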